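# Dimension-Free Grouping in the Pairwise Elastic Net

Claude

*Autonomous unpublished manuscript*

## Abstract

A sharp grouping inequality for the Pairwise Elastic Net is proved. It strengthens the theorem of Lorbert, Eis, Kostina, Blei and Ramadge for every penalty matrix, and it requires neither convexity nor coefficients of equal sign. Their bound contains a term that can grow like the square root of the number of features. For the absolute correlation and the Gaussian kernel we eliminate this dependence, and over an explicit range of tuning parameters we obtain exactly the bound known for the Elastic Net. We show that the constants in our inequality are optimal. Finally, we characterize the monotone similarity measures for which a dimension-free bound exists.

## 1 INTRODUCTION

In linear regression with $n$ observations of $p$ features, a penalty is often used to obtain a model that fits well and is easy to interpret. When two features are nearly identical, the data give little reason to prefer either, and one would like their weights to be nearly equal. This property is called the grouping effect.

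Ridge regression (Hoerl & Kennard, 1970) groups but is not sparse. The Lasso (Tibshirani, 1996) is sparse but does not group. The Elastic Net (Zou & Hastie, 2005) does both. Let $\sigma_{ij}$ be the correlation of standardized features $X_i,X_j$, and let $d_{ij}=\|X_i-X_j\|=\sqrt{2(1-\sigma_{ij})}$. If the ridge penalty has weight $\eta$, the Elastic Net estimate satisfies

$$|\hat\beta_i-\hat\beta_j|/\|y\|\le d_{ij}/\eta. \tag{1}$$

Zou and Hastie proved this for weights of equal sign, and Zhou (2013) removed that restriction. Grouping results are also known for the structured Elastic Net (Slawski et al., 2010), ordered weighted $\ell_1$ penalties (Figueiredo & Nowak, 2016) and the Transfer Elastic Net (Tomo, 2024).

The Pairwise Elastic Net (PEN) of Lorbert et al. (2010) uses the penalty $\eta|\beta|^TP|\beta|$, which gives each pair of features its own balance of sparsity and grouping. Let $P$ be positive semidefinite (PSD) with nonnegative entries, let $0<\zeta\le\min_kP_{kk}$, and let $P^\zeta=P-\zeta I$ have columns $P^\zeta_k$. Their Theorem 3.1 states that weights of equal sign satisfy

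$$\frac{|\hat\beta_i-\hat\beta_j|}{\|y\|}\le\frac{\|P_i^\zeta-P_j^\zeta\|}{\sqrt{\eta\zeta^3}}+\frac{d_{ij}}{\eta\zeta}. \tag{2}$$

To our knowledge, this is the best grouping bound available for the PEN. Takada et al. (2018) study a penalty of similar form, including its local minima, but with the opposite aim of excluding correlated features.

The first term of (2) collects a contribution from every feature. Consider the matrix that Lorbert et al. use on real data,

$$P=I+t(\mathbf 1\mathbf 1^T-R),\qquad 0\le t\le1, \tag{3}$$

with similarities $R_{kl}=|\sigma_{kl}|$; their shrinkage parameter is $\theta=1-t$. The first term can then be of order $\sqrt p\,d_{ij}$, which suggests that the PEN groups poorly in high dimensions. We show that in fact, for every $p$,

$$\frac{|\hat\beta_i-\hat\beta_j|}{\|y\|}\le
\begin{cases}d_{ij}/\eta,& t\eta\le1,\\[2pt] t\,d_{ij}/\sqrt{2t\eta-1},& t\eta>1.\end{cases} \tag{4}$$

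Our main result is a single inequality, with optimal constants, that implies (1), (2) and (4). As in the earlier proofs, we compare the optimality conditions of two coordinates. The new step is to bound the effects of the residual and of the other weights together, using an affine function on a spherical cap. We also give a necessary and sufficient condition for a monotone similarity measure to admit a bound independent of $p$.

In §2 we record the optimality conditions. The main inequality is proved in §3, and §4 shows that it is sharp. §5 treats the midpoint similarity and proves the characterization.

## 2 STATIONARY POINTS

Throughout, $\|\cdot\|$ is the Euclidean norm. The response $y\ne0$ and the columns $X_k$ of $X\in\mathbb R^{n\times p}$ are centered, and $\|X_k\|=1$. Let $\eta>0$, let $P$ be symmetric with nonnegative entries, and let $0<\zeta\le\min_kP_{kk}$. The PEN objective is

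$$\|y-X\beta\|^2+\eta\,|\beta|^TP|\beta|. \tag{5}$$

We call $\beta$ *stationary* if it minimizes (5) in each coordinate separately. This includes all local minimizers and all fixed points of coordinate descent. Write

$$a=|\beta|,\quad g=(y-X\beta)/\eta,\quad G=\|g\|,\quad c_k=X_k^Tg,\quad J=a^TPa .$$

The objective is convex in each coordinate, so stationarity means

$$c_k=\operatorname{sgn}(\beta_k)(Pa)_k\ \text{ if }\beta_k\ne0,\qquad |c_k|\le(Pa)_k\ \text{ if }\beta_k=0. \tag{6}$$

If $P$ is PSD, then (5) is convex (Lorbert et al., 2010, Lemma 2.1) and (6) characterizes its minimizers. As is usual in coordinate descent (Friedman et al., 2007), we can write (6) as soft-thresholding:

$$\zeta\beta_k=\operatorname{sgn}(c_k)(|c_k|-T_k)_+,\qquad T_k=(P^\zeta a)_k\ge0. \tag{7}$$

Two consequences will be used repeatedly:

$$J=\sum_ka_k|c_k|=g^TX\beta, \tag{8}$$

$$\beta_i>0>\beta_j\quad\Longrightarrow\quad\zeta(\beta_i-\beta_j)\le c_i-c_j\le G\,d_{ij}. \tag{9}$$

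Our constants are expressed through the function

$$K(\kappa)=1\ \text{ for }0\le\kappa\le1,\qquad K(\kappa)=\frac{\kappa}{\sqrt{2\kappa-1}}\ \text{ for }\kappa>1 .$$

**Lemma 2.1.** *At a stationary point, $\eta G\le\|y\|$, $\|X\beta\|\le\|y\|$ and $J\le\|y\|^2/(4\eta)$. Moreover, for every $L\ge0$,*

$$\sqrt{G^2+2LJ}\le K(L\eta)\,\|y\|/\eta .$$

*Proof.* By (8), $\|y\|^2=\eta^2G^2+2\eta J+\|X\beta\|^2$, which gives the first two claims. Let $\nu=\eta G/\|y\|\in[0,1]$. Then

$$\eta J=(\eta g)^T(y-\eta g)\le\nu(1-\nu)\|y\|^2,$$

which gives the third. With $\kappa=L\eta$ it also gives

$$\eta^2(G^2+2LJ)\le\big(\nu^2+2\kappa\nu(1-\nu)\big)\|y\|^2.$$

The bracket is largest at $\nu=1$ if $\kappa\le1$, and at $\nu=\kappa/(2\kappa-1)$ otherwise. In both cases its maximum is $K(\kappa)^2$. □

## 3 THE GROUPING EFFECT

We begin by bounding how fast an affine function can vary on the part of the sphere where it is positive.

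**Lemma 3.1.** *Let $x,x'$ be unit vectors, and suppose that $w^Tx>B\ge0$. Then*

$$(w^Tx-B)-(w^Tx'-B)_+\le\|x-x'\|\sqrt{\|w\|^2-B^2}.$$

*Proof.* If $w^Tx'<B$, move $x'$ toward $x$ along a shortest arc until $w^Tx'=B$. This preserves the left side and does not increase the right side. So assume that $w^Tx'\ge B$ and $x'\ne x$. Then $w^T(x+x')>2B\geq 0$, and

$$u=\frac{x+x'}{\|x+x'\|},\qquad v=\frac{x-x'}{\|x-x'\|}$$

are orthonormal, with $w^Tu\ge B$. Hence $(w^Tv)^2\le\|w\|^2-B^2$. The left side of the claim equals $\|x-x'\|\,w^Tv$. □

The main theorem lets us subtract from columns $i$ and $j$ of $P^\zeta$ any nonnegative part that is concave in the correlation. Only the remainder is measured by a norm in $\mathbb R^p$.

**Theorem 3.2.** *Fix $i\neq j$. Let $q_1,\dots,q_p:[-1,1]\to[0,\infty)$ be concave and $L$-Lipschitz, with $q_k(\sigma_{ki})\le P^\zeta_{ki}$ and $q_k(\sigma_{kj})\le P^\zeta_{kj}$. Define $E\in\mathbb R^p$ by*

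$$E_k=\big(P^\zeta_{ki}-q_k(\sigma_{ki})\big)-\big(P^\zeta_{kj}-q_k(\sigma_{kj})\big).$$

*Then every stationary point satisfies*

$$\frac{|\beta_i-\beta_j|}{\|y\|}\le\frac{\|E\|}{2\sqrt{\eta\zeta^3}}+K(L\eta)\frac{d_{ij}}{\eta\zeta}. \tag{10}$$

*Proof.* We will show that

$$\zeta|\beta_i-\beta_j|\le|E^Ta|+d_{ij}\sqrt{G^2+2LJ}. \tag{11}$$

Since $\zeta\|a\|^2\le J$, the Cauchy–Schwarz inequality and Lemma 2.1 then give (10).

If $\beta_i\beta_j<0$, then (11) follows from (9). Otherwise, after negating $(y,\beta)$ and exchanging $i$ and $j$ if necessary, we may assume that $\beta_i>\beta_j\ge0$.

For each $k$, choose a supporting line of $q_k$ at $\sigma_{ki}$:

$$q_k(\sigma)\le q_k(\sigma_{ki})-s_k(\sigma-\sigma_{ki})\quad\text{for }|\sigma|\le1,\qquad|s_k|\le L. \tag{12}$$

Taking $\sigma=\operatorname{sgn}(s_k)$ and using $q_k\ge0$ gives $|s_k|\le P^\zeta_{ki}+s_k\sigma_{ki}$. Set

$$z=\sum_ka_ks_kX_k,\qquad w=g+z,\qquad B=T_i+z^TX_i .$$

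Then $B\ge\sum_ka_k|s_k|\ge\|z\|$. Therefore, by (8),

$$\|w\|^2-B^2\le G^2+2g^Tz=G^2+2\sum_ka_ks_kc_k\le G^2+2LJ. \tag{13}$$

Since $\beta_i>0$, equation (7) gives

$$\zeta\beta_i=c_i-T_i=w^TX_i-B.$$

Next, (12) at $\sigma=\sigma_{kj}$ gives

$$T_j-T_i=\sum_ka_k\big(q_k(\sigma_{kj})-q_k(\sigma_{ki})\big)-E^Ta\le-z^T(X_j-X_i)-E^Ta .$$

Since $\beta_j\ge0$, equation (7) now gives $\zeta\beta_j\ge c_j-T_j\ge w^TX_j-B+E^Ta$. Using $\beta_j\ge0$ once more,

$$\zeta\beta_j\ge(w^TX_j-B)_+-|E^Ta| .$$

Subtract this from the expression for $\zeta\beta_i$, and apply Lemma 3.1 and (13). This proves (11). □

The choice $q_k=0$ is always allowed. It yields (2) with the first term halved, and without the sign and PSD hypotheses. For the Elastic Net matrix $P=\zeta I+(1-\zeta)\mathbf 1\mathbf 1^T$ it yields Zhou's form of (1), with ridge weight $\eta\zeta$. The larger gain comes from choosing $q_k$ so that $E$ vanishes.

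### 3.1 SIMILARITIES CONVEX IN THE CORRELATION

**Corollary 3.3.** *Let $P$ be given by (3) with $R_{kl}=\rho(\sigma_{kl})$, where $\rho:[-1,1]\to[0,1]$ is convex and $M$-Lipschitz and $\rho(1)=1$. Then every stationary point satisfies, for all $i,j$,*

$$|\beta_i-\beta_j|/\|y\|\le K(tM\eta)\,d_{ij}/\eta .$$

*In particular, the Elastic Net bound (1) holds whenever $tM\eta\le1$.*

*Proof.* Take $\zeta=1$ and $q_k=t(1-\rho)$ in Theorem 3.2. Then $L=tM$ and $E=0$. □

The absolute correlation has $M=1$, which proves (4). The Gaussian kernel $\exp(-\|X_k-X_l\|^2/\tau^2)$ is covered with $M=2/\tau^2$.

The improvement over (2) is unbounded even for convex problems. Take centered orthonormal vectors $e_*,e_0,\dots,e_{p-2}$ and $0<\alpha<\pi/2$. Let $X_k=(e_0+e_k)/\sqrt2$ for $k\le p-2$, and let the last two features be $X_i=e_*$ and $X_j=e_*\cos\alpha+e_0\sin\alpha$. Use the absolute correlation with $t=1/5$. For $v\in\mathbb R^p$, put $S=\sum_{k\le p-2}v_k$ and $\gamma=1-\sin\alpha/\sqrt2$. Minimizing over $S$ shows that

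$$v^TPv\ge\tfrac t2S^2+2tS(v_i+\gamma v_j)+(1-t)(v_i^2+v_j^2)\ge(1-5t)(v_i^2+v_j^2)=0 .$$

So $P$ is PSD. For every admissible $\zeta$, the right side of (2) is at least $\sin\alpha\sqrt{(p-2)/(50\eta)}$. For $\eta\le5$, the right side of (4) is at most $\alpha/\eta$.

## 4 SHARPNESS

Our extremal examples lie in a plane, so $n=3$ suffices. Fix centered orthonormal vectors $e_1,e_2$, and write $x(\alpha)=e_1\cos\alpha+e_2\sin\alpha$. In each example we first choose $g$ and $\beta$ satisfying (6), and then set $y=\eta g+X\beta$.

**Theorem 4.1.** *Let $0<t\le1$, $\eta>0$ and $\mu\ge0$. There are problems with $P$ positive definite, satisfying the hypotheses of Theorem 3.2 with $\zeta=1$, $L=t$ and $E=0$, for which*

$$\frac{|\beta_i-\beta_j|}{\|y\|\,d_{ij}}\longrightarrow\Gamma(\mu)=\frac{\sqrt{1+2t\mu}}{\eta+\mu}.$$

*If $\mu$ is an integer, $P$ is the matrix (3) of the absolute correlation.*

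*Proof.* Take $m=\lceil\mu\rceil$ copies of $e_1$, together with $X_i=x(\alpha)$ and $X_j=x(\alpha')$, where $0<\alpha\le\alpha'<\pi/2$. Form (3) from the absolute correlation. If $\mu>0$, replace its first $m$ diagonal entries by $m/\mu\geq 1$. The functions $q_k(\sigma)=t(1-|\sigma|)$ give $E=0$.

Let $g=e_1$. Any solution of $P\beta=X^Tg$ with positive entries satisfies (6). Let $A$ be the sum of its first $m$ entries.

First take $\alpha'=\alpha$, with $s=\cos\alpha$ slightly above $s_0=t\mu/(1+t\mu)$. Then

$$2\mu t^2(1-s)^2\le\frac{2\mu t^2}{(1+t\mu)^2}\le\frac12,$$

so $P$ is positive definite by the Schur complement criterion. The solution has $\beta_i=\beta_j=b$, where

$$b=\frac{s-t\mu(1-s)}{1-2\mu t^2(1-s)^2},\qquad A=\mu\big(1-2t(1-s)b\big),$$

and its first $m$ entries are equal. All entries are positive when $s$ is close enough to $s_0$. As $s\downarrow s_0$, we have $b\to0$, $A\to\mu$ and $y\to(\eta+\mu)e_1$.

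Positivity and definiteness persist when $\alpha'$ is slightly larger than $\alpha$. Subtracting rows $i$ and $j$ gives

$$(1-P_{ij})(\beta_i-\beta_j)=(1+tA)(\cos\alpha-\cos\alpha').$$

As $\alpha'\downarrow\alpha$, it follows that $(\beta_i-\beta_j)/d_{ij}\to(1+tA)\sin\alpha$. As $s\downarrow s_0$, this tends to $(1+t\mu)\sqrt{1-s_0^2}=\sqrt{1+2t\mu}$. □

At $\mu_*=(\eta-1/t)_+$ we have $\Gamma(\mu_*)=K(t\eta)/\eta$. Hence $K(\kappa)$ cannot be lowered in Theorem 3.2 for any $\kappa>0$.

For the absolute correlation itself, the constant in (4) is therefore optimal when $t\eta\le1$ or when $\eta-1/t$ is an integer. In the remaining cases it is within 4% of optimal. Indeed,

$$\frac{\Gamma(\mu)}{\Gamma(\mu_*)}=\frac{2\sqrt r}{1+r},\qquad r=\frac{1+2t\mu}{1+2t\mu_*}.$$

Consecutive integers $\mu$ change $r$ by a factor of at most 3. So some integer gives $r\in[1/\sqrt3,\sqrt3]$, and the ratio then exceeds $0.963$. In particular, the change from order $\eta^{-1}$ to order $\eta^{-1/2}$ in (4) is unavoidable.

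The factor $1/2$ in (10) is also optimal. Let $\eta=\zeta=1$, $q_k=0$, $X_1=e_1$ and $X_2=X_3=x(\arccos\epsilon)$ for small $\epsilon>0$. Let $P$ equal the identity except that $P_{13}=P_{31}=\epsilon$. Then $g=e_1$ and $\beta=(1,\epsilon,0)^T$ satisfy (6). We have $|\beta_2-\beta_3|=\|E\|=\epsilon$, and $\|y\|\to2$ as $\epsilon\to0$.

## 5 MONOTONE SIMILARITY MEASURES

We now drop convexity of the similarity measure and assume instead that it decreases with the angle $\phi_{kl}=\arccos\sigma_{kl}$. Thus

$$P=I+t\,[f(\phi_{kl})]_{k,l},\qquad0\le t\le1, \tag{14}$$

where $f:[0,\pi]\to[0,1]$ is nondecreasing and $f(0)=0$. We take $\zeta=1$. Since $d_{ij}\le\phi_{ij}\le(\pi/2)d_{ij}$, we may state bounds in terms of angles.

Given a stationary point, define on the unit sphere

$$T(x)=t\sum_ka_kf(\angle(x,X_k)),\qquad h(x)=g^Tx-T(x).$$

The *slope* of $h$ at $x$ is $\limsup_{x'\to x}|h(x')-h(x)|/\angle(x,x')$.

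**Lemma 5.1.** *Let $f$ be Lipschitz and $S\ge G$. Suppose that $h$ has slope at most $S$ at all but finitely many points where $h>0$. Then $|\beta_i-\beta_j|\le S\phi_{ij}$ for all $i,j$ with $\max(\beta_i,\beta_j)>0$.*

*Proof.* Opposite signs are covered by (9). Otherwise both weights are nonnegative, and (7) gives $\beta_i=h(X_i)_+$ and $\beta_j=h(X_j)_+$. Along a shortest arc from $X_i$ to $X_j$, the function $h_+$ is Lipschitz, and its derivative vanishes almost everywhere on its zero set. Integrating the derivative proves the claim. □

The bounds $S$ below are unchanged when $(y,\beta)$ is negated, so they apply to every pair $i,j$.

### 5.1 THE MIDPOINT SIMILARITY

Besides the absolute correlation and the Gaussian kernel, Lorbert et al. suggest $R_{kl}=\|X_k+X_l\|/2$. This is not convex in the correlation. It corresponds to $f(\phi)=1-\cos(\phi/2)$.

**Theorem 5.2.** *For the midpoint similarity, every stationary point satisfies*

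$$\frac{|\beta_i-\beta_j|}{\|y\|}\le\frac{\sqrt7}{2}\,K\!\left(\frac{t\eta}7\right)\frac{\phi_{ij}}\eta .$$

*Proof.* Let $h(x)>0$, with $x\ne-X_k$ for all $k$. Put

$$c=g^Tx,\quad b=t\sum_ka_k,\quad u_k=\frac{x+X_k}{\|x+X_k\|},\quad z=\frac t2\sum_ka_ku_k .$$

The gradient of $h$ on the sphere is the tangential part of $w=g+z$. We have $\|z\|\le b/2$. Since $T(x)<c$,

$$w^Tx=c+\frac{b-T(x)}2\ge\frac{b+c}2.$$

Let $f_k=f(\angle(x,X_k))$. Then $(1-f_k)\,g^Tu_k=(c+c_k)/2$, so $g^Tu_k\le(c+c_k)/2+Gf_k$. Summing and using (8) gives $2g^Tz\le bc/2+tJ/2+Gc$. Since $0<c\le G$,

$$\|w\|^2-(w^Tx)^2\le G^2+\frac{tJ}2+Gc-\frac{c^2}4\le\frac74\Big(G^2+\frac{2t}7J\Big).$$

Now apply Lemmas 5.1 and 2.1. □

### 5.2 A CHARACTERIZATION

We need a supply of convex problems whose solutions can be controlled. It comes from a standard diagonal dominance argument.

**Lemma 5.3.** *Let $P$ be given by (14) and put $D=P-I$. Let $g$ be a centered unit vector such that $c=X^Tg$ has no zero entry and $D|c|\le|c|/2$ entrywise. Then $P$ is positive definite, and there is a $\beta$ with*

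$$P|\beta|=|c|,\qquad\operatorname{sgn}\beta=\operatorname{sgn}c,\qquad|c|/2\le|\beta|\le|c|.$$

*It minimizes (5) for $y=\eta g+X\beta$.*

*Proof.* In the norm $\max_k|v_k|/|c_k|$, the matrix $D$ has operator norm at most $1/2$. Its eigenvalues therefore lie in $[-1/2,1/2]$, and $P$ is positive definite. The map $a\mapsto|c|-Da$ is a contraction of the box $[|c|/2,|c|]$ into itself. Giving its fixed point the signs of $c$ yields (6). □

**Theorem 5.4.** *Fix $\eta>0$ and a nondecreasing $f:[0,\pi]\to[0,1]$ with $f(0)=0$. The following are equivalent.*

*(a) There is a constant $C$, independent of $n,p,X,y$ and $t$, such that minimizers of (5) satisfy $|\beta_i-\beta_j|\le C\|y\|\phi_{ij}$ whenever the matrix (14) is positive definite.*

*(b) Such a bound holds at all stationary points, for all $t\in[0,1]$.*

*(c) The function $f$ is Lipschitz, and there is a constant $Q$ such that, for almost every $\phi$,*

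$$\phi f'(\phi)\le Qf(\phi), \tag{15}$$

$$f'(\phi)\le Q\big(f(\psi)/\psi+\psi\big)\quad\text{for all }\psi\in[\phi,\pi]. \tag{16}$$

*Proof.* Clearly (b) implies (a).

**(c) implies (b).** Let $\Lambda$ be the Lipschitz constant of $f$. Take $x$ with $h(x)>0$, and put $\psi=g^Tx/(2G)\in(0,1/2]$. Then $T(x)<2G\psi$. Call $k$ *near* if $\angle(x,X_k)<\psi$, and *far* otherwise. Let $A$ and $A'$ be the sums of $a_k$ over the near and far indices.

A near index has $c_k\ge G\psi>0$, so $\beta_k\ge0$. It also has $x^TX_k\ge1/2$. By (8) and Lemma 2.1,

$$G\psi A\le J\le G\|y\|,\qquad A/2-A'\le x^TX\beta\le\|y\|.$$

By monotonicity, $tA'f(\psi)\le T(x)\le2G\psi$. Together with $f(\psi)\le\Lambda\psi$, these inequalities give

$$tA\big(f(\psi)/\psi+\psi\big)\le(2\Lambda+1)\|y\|+4G .$$

By (16), the near terms of $T$ have total slope at most $Q$ times the left side. By (15) and the continuity of $f$, the far terms have total slope at most $QT(x)/\psi\le2QG$. So the slope of $h$ at $x$ is at most

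$$(1+6Q)G+Q(2\Lambda+1)\|y\|.$$

Lemmas 5.1 and 2.1 give (b).

**(a) implies (c).** In the setting of Lemma 5.3, suppose that $c_ic_j>0$. Subtracting rows $i$ and $j$ of $Pa=|c|$ and using (a) gives

$$\begin{aligned}t\sum_{k\ne i,j}a_k\big(f(\phi_{kj})-f(\phi_{ki})\big)&=(1-P_{ij})(a_i-a_j)+|c_j|-|c_i|\\&\le(1+C\|y\|)\,\phi_{ij}.\end{aligned} \tag{17}$$

*Step 1: $f$ is Lipschitz.* Let $0\le\phi<\phi'\le\pi$ with $\phi'-\phi\le\pi/12$. Use the features $x(0)$, $X_i=x(\phi)$ and $X_j=x(\phi')$. Let $g$ bisect the angle between $x(0)$ and the nearer of $\pm x(\phi)$. Then all $|c_k|\ge1/2$, and $c_ic_j>0$. Lemma 5.3 applies with $t=1/8$, and $\|y\|\le\eta+3$. By (17),

$$f(\phi')-f(\phi)\le\Lambda(\phi'-\phi),\qquad\Lambda=16\big(1+C(\eta+3)\big).$$

*Step 2: a symmetric design.* Let $f$ be differentiable at $\phi\in(0,\pi)$. Take $u>0$ with $2u+\phi<\pi$, an integer $m\ge1$, and $t\in(0,1]$. Put $\epsilon=\sin u$, $s=\sin(u+\phi)$ and $f_*=f(2u+\phi)$. We claim that the conditions

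$$m\epsilon^2\le3,\qquad t\big(m\epsilon f(2u)+4f_*s\big)<\frac\epsilon2,\qquad t\big(2m\epsilon f_*+2s\big)<\frac s2 \tag{18}$$

imply

$$tm\epsilon\,f'(\phi)\le C_1,\qquad C_1=2\big(1+C(\eta+10)+2\Lambda\big). \tag{19}$$

Take $g=e_2$. Use $m$ copies each of $x(u)$ and $x(-u)$, and one copy each of $x(\pm(u+\phi))$ and $x(\pm(u+\phi'))$. At $\phi'=\phi$, the last two conditions in (18) give $D|c|<|c|/2$. By continuity, Lemma 5.3 applies for $\phi'$ slightly larger than $\phi$.

The solution of $Pa=|c|$ is unique, so mirror-image features receive opposite weights. Hence $X\beta=(\sum_ka_k|c_k|)e_2$, and $\|y\|\le\eta+2m\epsilon^2+4\le\eta+10$.

Apply (17) to $X_i=x(u+\phi)$ and $X_j=x(u+\phi')$. The copies of $x(u)$ contribute at least $tm\epsilon(f(\phi')-f(\phi))/2$ to the left side. The copies of $x(-u)$ contribute a nonnegative amount. Each of the other two features contributes at least $-\Lambda(\phi'-\phi)$. Dividing by $\phi'-\phi$ and letting $\phi'\downarrow\phi$ proves (19).

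*Step 3: proof of (15).* If $\inf_\psi f(\psi)/\psi>0$, then (15) follows from $f'\le\Lambda$. Otherwise, by monotonicity, there is a sequence $u\to0$ along which $f(2u)/u\to0$. Suppose that $f(\phi)>0$, and set

$$b=\frac{\sin\phi}{16f(\phi)},\qquad m=\lceil\epsilon^{-2}\rceil,\qquad t=\frac b{m\epsilon}\le b\epsilon .$$

The first condition in (18) holds. Along the sequence, the left side of the second is at most $(1/4+o(1))\epsilon$, and the left side of the third tends to $(\sin\phi)/8$. So (19) eventually applies, and gives

$$f'(\phi)\sin\phi\le16C_1f(\phi).$$

This also holds when $f(\phi)=0$, because then $f'(\phi)=0$. It proves (15) on $(0,\pi/2]$. If $f(\pi/2)>0$, then (15) on $[\pi/2,\pi]$ follows from $f'\le\Lambda$. If $f(\pi/2)=0$, Grönwall's inequality gives $f\equiv0$. Thus (15) holds with some constant $Q_1$.

*Step 4: proof of (16).* For $\psi>1/2$ we have $f'\le\Lambda\le2\Lambda\psi$. For $\phi\le\psi\le1/2$, take

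$$u=\psi,\qquad t=1/32,\qquad m=\big\lceil1/(f(3\psi)+\psi^2)\big\rceil .$$

Then $m(f(3\psi)+\psi^2)\le3$ and $\psi/2\le\epsilon\le s\le2\epsilon$. The three left sides in (18) are at most $3$, $11\epsilon/32$ and $s/4$. So (19) gives

$$f'(\phi)\le64C_1\big(f(3\psi)/\psi+\psi\big).$$

By Step 3, $f(\psi)/\psi^{Q_1}$ is nonincreasing. Hence $f(3\psi)\le3^{Q_1}f(\psi)$, and (16) follows. □

Condition (c) holds whenever $f$ is Lipschitz and, near zero, $f'(\phi)$ lies between two positive multiples of $\phi^r$ for some $r\ge0$. This includes the Laplace kernel $\exp(-\|X_k-X_l\|/\tau)$, despite its cusp.

Smoothness alone is not enough, since $f(\phi)=e^{-1/\phi}$ violates (15). Condition (c) also fails for every nonconstant monotone measure that assigns similarity 1 to all pairs above a correlation threshold less than 1, however the threshold is smoothed. For these measures no grouping constant is uniform in $p$ and $t$, even for convex problems with three observations.

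## 6 CONCLUSION

We have proved a grouping inequality for the Pairwise Elastic Net that holds at every stationary point and has optimal constants. The absolute correlation, the Gaussian kernel and the midpoint similarity all group at a rate that does not deteriorate as features are added. For the first two, the Elastic Net's bound holds unchanged under moderate regularization. Among similarities that decrease with the angle, we have determined exactly which ones admit a dimension-free bound.

Some questions remain open. We do not know the best constant for the midpoint similarity, or for the Gaussian kernel at large $\eta$. Also, Theorem 5.4 concerns bounds that are uniform in the shrinkage $t$, which in practice is chosen from the data. Convex problems with one fixed value of $t$ may admit a larger class of similarity measures.
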